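# Minimax Rates for Locally Differentially Private Decentralized Stochastic Bilevel Optimization under Finite Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen & Wang (2024) gave a decentralized bilevel algorithm that converges exactly while its cumulative privacy budget stays finite. Their stated rates are $T^{-0.4}$, $T^{-0.23}$ and $T^{-0.385}$ for strongly convex, convex and nonconvex objectives, and their privacy proof needs bounded sample gradients. We obtain $T^{-1}$, $T^{-1/2}$ and $T^{-2/3}$ under finite variance alone, for any prescribed pure privacy budget $\epsilon\le1$ that covers the infinite horizon. For $m$ agents in dimension $d\ge m$, the errors are the powers $1$, $1/2$ and $2/3$ of $d\sqrt{\log m}/(m\epsilon T)$. The speedup in $m$ is therefore nearly linear, although no agent trusts another. We also prove lower bounds for all private protocols, with no limit on computation, communication or data reuse. When the lower level is no larger than the upper level, they match the first two rates up to a factor $\sqrt{\log m}$. They match the third up to logarithms once the dimension is also polylogarithmic in the sample size.

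## 1. Introduction

Hyperparameter tuning and meta-learning select one model subject to the optimal training of another. When the data belong to $m$ networked agents, this leads to decentralized stochastic bilevel optimization (DSBO):

$$\min_{x\in\mathbb R^p}F(x)=\frac1m\sum_{i=1}^m f_i(x,y^*(x)),\qquad y^*(x)=\operatorname*{argmin}_{y\in\mathbb R^q}\frac1m\sum_{i=1}^m g_i(x,y).\tag{1}$$

Here $f_i=\mathbb E\,h(\cdot\,;\xi_i)$ and $g_i=\mathbb E\,l(\cdot\,;\xi_i)$, and the law of the record $\xi_i$ may differ between agents. Each agent receives one record per time step. It wants everything that it ever transmits to be differentially private with respect to each record.

Chen & Wang (2024) showed that this requirement is compatible with exact convergence. Their Theorem 4.1 gives rates under finite-variance assumptions. Their Theorem 4.5 gives a finite budget if, in addition, every sample loss is smooth and has a bounded gradient in $y$. This extra condition excludes heavy tails, and it cannot hold on all of $\mathbb R^q$ when $g_i$ is strongly convex. We remove it and ask how fast a private network can then converge.

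### 1.1. Our Contributions

1. We improve all three exponents (Theorem 4.1 and Table 1). The bounds hold at every time and for every agent, with unbounded heterogeneity. Privacy holds for arbitrary data (Theorem 4.3).

2. We obtain a nearly linear speedup in $m$ for $m\le d$. Averaging over agents reduces noise but does not reduce clipping bias. Our estimator makes each agent's squared bias $m$ times smaller than its variance bound, by reporting rare large gradients along only a few random directions.

3. We prove nearly matching lower bounds (Theorem 4.4). The nonconvex bound rests on a new family of smooth Lipschitz functions with a long hidden descent path in low dimension.

*Table 1. Leading terms, for $m\le d$. The first row is from Corollary 4.3 of Chen & Wang (2024). The last row takes $q\le p$, and its last entry takes $p\ge\log^2(m\epsilon T/p)$.*

| | Strongly convex | Convex | Nonconvex | Bounded sample gradients |
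|---|---|---|---|---|
| Chen & Wang | $T^{-0.4}$ | $T^{-0.23}$ | $T^{-0.385}$ | Required |
| Theorem 4.1 | $\frac{d\sqrt{\log m}}{m\epsilon T}$ | $\big(\frac{d\sqrt{\log m}}{m\epsilon T}\big)^{1/2}$ | $\big(\frac{d\sqrt{\log m}}{m\epsilon T}\big)^{2/3}$ | Not required |
| Lower bound | $\frac{d}{m\epsilon T}$ | $\big(\frac{d}{m\epsilon T}\big)^{1/2}$ | $\big(\frac{d}{m\epsilon T}\big)^{2/3}/\mathrm{polylog}$ | Not assumed |

### 1.2. Related Work

#### 1.2.1. Bilevel Optimization

Ghadimi & Wang (2018) gave nonasymptotic rates for stochastic bilevel problems. Nonprivate decentralized methods include those of Yang et al. (2022), Chen et al. (2023) and Gao et al. (2023). We use the joint update of $x$, $y$ and an adjoint variable from Dagréou et al. (2022).

#### 1.2.2. Differential Privacy

Kornowski (2024) and Lowy & Liu (2025) study private bilevel problems with a trusted curator, a fixed dataset and Lipschitz sample losses. Fan et al. (2026) analyze single-level decentralized variance reduction under approximate privacy, assuming that clipping is never active.

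Private heavy-tailed mean estimation is studied by Barber & Duchi (2014) and Kamath et al. (2020), and in a federated model by Ng et al. (2026). For single-level convex losses with finite second moments, Lowy (2026) attains the optimal pure-privacy rate $\sqrt{d/(\epsilon n)}$ with a curator holding $n$ records, without smoothness. For smooth problems and $m\le d$, our convex bound recovers that rate at $n=mT$, up to $(\log m)^{1/4}$, without a curator.

Our tree of gradient differences follows Asi et al. (2021), who also combine it with Frank–Wolfe steps, and Arora et al. (2023), who build on Fang et al. (2018). Our mean estimator combines random-direction reports, as in Duchi et al. (2018), with the multilevel debiasing idea of Rhee & Glynn (2015).

#### 1.2.3. Lower Bounds

The lower bounds of Carmon et al. (2020) and Arjevani et al. (2023) count oracle calls. They do not cover algorithms that revisit stored records freely, as that of Chen & Wang does. We instead bound information, following McGregor et al. (2010) and Bar-Yossef et al. (2004). Hidden paths go back to Aldous (1983). Our embedding of set disjointness adapts the critical block sensitivity method (Huynh & Nordström, 2012; Göös & Pitassi, 2018), which Babichenko et al. (2019) applied to discrete local search.

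**Notations.** Norms are Euclidean for vectors and spectral for matrices, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The law $\mathrm{Lap}(\nu)$ has density $e^{-|t|/\nu}/(2\nu)$. Constants $C,c>0$ depend only on the parameters $L,\mu$ below and may change between occurrences. We set

$$d=p+2q,\qquad D=\frac{\sqrt{d^2\log(2m)+dm}}{m},\qquad A=m+\frac{d\log(2dm)}{\epsilon}.$$

## 2. Preliminaries

### 2.1. Hypergradient Estimation

Let $f,g$ be the averages of the $f_i,g_i$. Let $z^*(x)=[\nabla^2_{yy}g]^{-1}\nabla_yf$, evaluated at $(x,y^*(x))$. For $w=(x,y,z)\in\mathbb R^d$, define

$$V(w;\xi)=\big(\nabla_xh-\nabla^2_{xy}l\,z,\ \ \nabla_yl,\ \ \nabla^2_{yy}l\,z-\nabla_yh\big).$$

Write $V_i=\mathbb E\,V(\cdot\,;\xi_i)$ and $\bar V=\frac1m\sum_iV_i$. Implicit differentiation gives

$$\bar V(x,y^*(x),z^*(x))=(\nabla F(x),0,0).\tag{2}$$

### 2.2. Assumptions

**Assumption 2.1.** There are $m\ge2$ agents on a connected undirected graph. In one time step an agent may send one vector in $\mathbb R^d$ to each neighbor. Records are independent, and identically distributed within each agent.

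**Assumption 2.2.** There are known constants $0<\mu\le1\le L$ such that, for every $i$:

- $\nabla f_i$, $\nabla g_i$ and $\nabla^2g_i$ are $L$-Lipschitz, and $g_i(x,\cdot)$ is $\mu$-strongly convex;
- $\|\nabla_yf_i\|\le L$ everywhere, and $\|\nabla f_i(0,0)\|,\|\nabla g_i(0,0)\|\le L$.

**Assumption 2.3.** Each oracle $G\in\{\nabla h,\nabla l,\nabla^2l\}$ is unbiased, has variance at most $L^2$, and satisfies $\mathbb E\|G(u;\xi_i)-G(u';\xi_i)\|^2\le L^2\|u-u'\|^2$.

For a large enough $L$, these two assumptions follow from Assumptions 2.2–2.3 of Chen & Wang (2024). In particular, the last inequality follows by integrating their second-moment bounds on $\nabla^2h$, $\nabla^2l$ and $\nabla^3l$ along a segment.

The maps $y^*$, $z^*$ and $\nabla F$ are $C$-Lipschitz (Ghadimi & Wang, 2018), and $z^*(x)$ lies in the ball $\mathcal Z$ of radius $L/\mu$. The assumptions also give a constant $\sigma_0$ such that, whenever $z,z'\in\mathcal Z$,

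$$\begin{gathered}\|V(w;\xi_i)-V_i(w)\|_{L^2}\le\sigma_0,\qquad \|V_i(w)\|\le\sigma_0(1+\|w\|),\\ \|V(w;\xi_i)-V(w';\xi_i)\|_{L^2}\le\sigma_0\|w-w'\|.\end{gathered}\tag{3}$$

### 2.3. Local Differential Privacy

An agent computes its messages from its own records, its own coins and the messages it has received.

**Definition 2.4.** A protocol is $\epsilon$-LDP if, for every agent, every two infinite record streams $\mathcal D,\mathcal D'$ that differ in one entry, every possibly adaptive supply of incoming messages, and every event $\mathcal O$,

$$\mathbb P_{\mathcal D}[\text{outgoing messages}\in\mathcal O]\le e^\epsilon\,\mathbb P_{\mathcal D'}[\text{outgoing messages}\in\mathcal O].$$

This is the notion of Chen & Wang, with one budget for the whole horizon. We take $0<\epsilon\le1$ throughout.

## 3. The Proposed Algorithm

Algorithm 1 sorts samples into shells by norm. Each sample lies in at most one shell, so every shell can use the full privacy budget. Outer shells contribute little to the mean, so a few random directions suffice to report them.

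> **Algorithm 1. Private mean subroutine for one agent**
>
> **Input:** $X_1,\dots,X_n\in\mathbb R^d$ and a scale $\sigma$. If $\sigma=0$, return $0$.
>
> 1. Set $k=\lceil\log_4m\rceil$, $\tau_0=\sigma\sqrt{\epsilon n/(mD)}$, $\tau_j=2^j\tau_0$ and $r_j=\lceil d4^{-j}\rceil$. Let $I_j(X)=\mathbf 1\{\tau_{j-1}<\|X\|\le\tau_j\}$.
> 2. For $1\le j\le k$ and $1\le a\le r_j$, draw $G_{ja}\sim\mathcal N(0,I_d)$. Draw scalars $\zeta_{ja}$ and the entries of $\zeta_0\in\mathbb R^d$ from $\mathrm{Lap}(2/(\epsilon n))$. All draws are independent.
> 3. Return
> $$\begin{aligned}Y={}&\frac1n\sum_sX_s\mathbf 1\{\|X_s\|\le\tau_0\}+\sqrt d\,\tau_0\zeta_0\\&+\sqrt{\frac\pi2}\sum_{j,a}\Big(\frac1{nr_j}\sum_s\|X_s\|I_j(X_s)\operatorname{sign}\langle G_{ja},X_s\rangle+\tau_j\zeta_{ja}\Big)G_{ja}.\end{aligned}$$

Every batch below consists of fresh records. The agents average their outputs exactly along a fixed spanning tree. This takes at most $2m$ time steps, which we count in $T$. It costs no privacy, because the summands are already private.

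The main algorithm performs *runs* with parameter $N=2,4,8,\dots$, and each run consists of *blocks*.

**Centering.** The local mean $V_i(w)$ can be large, so agent $i$ first locates it roughly. It sets $c_i=0$ and $a=\lceil\log_2(1+N^2)\rceil$. For $r=2^a\sigma_0,2^{a-1}\sigma_0,\dots,2\sigma_0$, it performs

$$c_i\leftarrow c_i+\frac1{n_c}\sum_{s=1}^{n_c}\operatorname{clip}_{2r}\big(V(w;\xi_s)-c_i\big)+\mathrm{Lap}\Big(\frac{4r\sqrt d}{\epsilon n_c}\Big)^{\otimes d}.\tag{4}$$

Here $\operatorname{clip}_{2r}$ is projection onto the ball of radius $2r$, and $n_c=\lceil C_0d\log(2dmN^8)/\epsilon\rceil$. The constant $C_0$ is large, and the stepsize $\eta$ below is small. Both depend only on $L,\mu$.

**Blocks.** A block has a length $B$, which is a power of two, and an accuracy $\alpha$. It starts from the current point $w_0$ and forms estimates $v_t$ of $\bar V(w_t)$ for $0\le t<B$.

- For $t=0$, each agent computes its center $c_i$ at $w_0$. It applies Algorithm 1 with scale $2\sigma_0$ to $\lceil C_0D/(\epsilon\alpha^2)\rceil$ samples of $V(w_0;\xi)-c_i$, and adds $c_i$. The network average is $v_0$.
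- For $t\ge1$, let $2^j$ be the largest power of two dividing $t$, and put $t^-=t-2^j$. Each agent applies Algorithm 1 with scale $\sigma_0\|w_t-w_{t^-}\|$ to $\lceil C_0(D/\epsilon)4^j\sqrt{B/2^j}\rceil$ samples of $V(w_t;\xi)-V(w_{t^-};\xi)$. Then $v_t$ is $v_{t^-}$ plus the network average.

After forming $v_t=(u_t,v_t^y,v_t^z)$, every agent sets

$$y_{t+1}=y_t-v_t^y/L,\qquad z_{t+1}=\operatorname{Proj}_{\mathcal Z}(z_t-v_t^z/L),$$

and updates $x_t$ as specified in Algorithm 2.

> **Algorithm 2. Private DSBO**
>
> For $N=2,4,8,\dots$, start at $w=0$ and perform the applicable run.
>
> - **Strongly convex.** Use blocks of length $1$ and accuracies $\alpha_t=(1-\eta\mu/4)^t$, with $x_{t+1}=x_t-\eta u_t$. Return the first $x_t$ with $\alpha_t\le1/N$.
> - **Convex.** Use blocks of lengths $B=2,4,\dots,N$ and accuracies $1/B$. Set $x_{t+1}=x_t+\frac2B(s_t-x_t)$, where $s_t$ minimizes $\langle u_t,s\rangle$ over $\|s\|\le L$. Return the last iterate.
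> - **Nonconvex.** Use $N$ blocks of length $N$ and accuracy $1/N$, with $x_{t+1}=x_t-\eta u_t$. Return one of the first $N^2$ iterates, chosen uniformly by the root of the tree.
>
> If an iterate has $\|w_t\|>N^2$, the run idles for its remaining time and returns $0$.
>
> **Output:** $x_{i,T}$ is the result of the last run completed by time $T$, or $0$ if there is none.

Each record is used in at most two evaluations of $V$, and no Hessian matrix is formed.

## 4. Main Results

### 4.1. Convergence Rate of Algorithm 2

**Theorem 4.1.** *Under Assumptions 2.1–2.3, the following hold for every agent $i$ and every $T\ge1$.*

*(1) If $F$ is $\mu$-strongly convex, then*
$$\mathbb E\|x_{i,T}-x^*\|^2\le C\Big[\frac{D}{\epsilon T}+\frac{A^2}{T^2}\Big].$$

*(2) If $F$ is convex and has a minimizer with $\|x^*\|\le L$, then*
$$\mathbb E[F(x_{i,T})-F(x^*)]\le C\Big[\Big(\frac{D}{\epsilon T}\Big)^{1/2}+\frac AT\Big].$$

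*(3) If $F(0)-\inf F\le L$, then*
$$\mathbb E\|\nabla F(x_{i,T})\|^2\le C\Big[\Big(\frac{D}{\epsilon T}\Big)^{2/3}+\frac AT\Big].$$

Summing these bounds over time, or solving them for $T$, gives the measures used by Chen & Wang.

**Corollary 4.2.** *Bounds (2) and (3) also hold for the errors averaged over times $0,\dots,T$, with $A$ replaced by $A\log(2T)$. As $\delta\to0$, error $\delta$ is reached in the three cases after $\mathcal O(D\epsilon^{-1}\delta^{-1})$, $\mathcal O(D\epsilon^{-1}\delta^{-2})$ and $\mathcal O(D\epsilon^{-1}\delta^{-3/2})$ time steps and oracle calls per agent.*

Their corresponding iteration counts are $\delta^{-2.5}$, $\delta^{-4.35}$ and $\delta^{-2.6}$.

### 4.2. Differential Privacy Analysis for Algorithm 2

**Theorem 4.3.** *Algorithm 2 is $\epsilon$-LDP. This holds for arbitrary record streams and does not use Assumptions 2.2–2.3.*

### 4.3. Optimality of the Rates

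**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $p\ge C$ and $q,T\ge1$. Consider any $\epsilon$-LDP protocol, even one with unlimited broadcast communication. Let $\hat x$ be any estimate that some agent computes at time $T$. Put*

$$\theta_*=\min\Big\{1,\frac{p/m+\sqrt{p/m}}{\epsilon T}\Big\},\qquad M=\frac{m\epsilon T}{p}.$$

*In each case of Theorem 4.1 there is an instance with $L=4$ and $\mu=1$ on which, respectively,*

*(1) $\mathbb E\|\hat x-x^*\|^2\ge c\,\theta_*$;*

*(2) $\mathbb E[F(\hat x)-F(x^*)]\ge c\sqrt{\theta_*}$;*

*(3) $\mathbb E\|\nabla F(\hat x)\|^2\ge M^{-2/3}\big(M^{1/\sqrt p}\log M\big)^{-C}$, provided $M\ge C$.*

The estimate $\hat x$ need not be private. It may be an iterate at a random time, so the theorem also covers time averages. The instances in (3) satisfy the stronger Assumptions 2.2–2.3 of Chen & Wang.

Suppose $q\le p$. Parts (1) and (2) then match the leading terms of Theorem 4.1 up to $\sqrt{\log(2m)}$ for every $m$. Part (3) matches up to logarithms when $p\ge\max\{m,\log^2M\}$. In a fixed dimension $p$, it shows that no uniform rate has an exponent above $2/3+\mathcal O(p^{-1/2})$.

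## 5. Conclusion

Under finite variance, $1$, $1/2$ and $2/3$ are the best exponents that hold in every dimension. We have not determined the exact nonconvex exponent in a fixed dimension, or the nonconvex dependence on $m$ when $m\gg d$. The dependence on $L/\mu$ is not optimized. Unlike a gossip method, Algorithm 2 needs $m$ and a spanning tree. We report no experiments.

## Outline

Appendix A analyzes the two estimation subroutines, and Appendix B analyzes one block. Appendices C, D and E prove Theorems 4.1, 4.3 and 4.4.

## A. Auxiliary Lemmas

**Lemma A.1.** *Suppose the agents run Algorithm 1 independently, agent $i$ using $n$ independent copies of a vector $X^{(i)}$ with $\mathbb E\|X^{(i)}\|^2\le\sigma^2$. Then*

$$\mathbb E\Big\|\frac1m\sum_i\big(Y_i-\mathbb EX^{(i)}\big)\Big\|^2\le\frac{C\sigma^2D}{\epsilon n}.$$

*Proof.* Fix an agent. For Gaussian $G$ we have $\mathbb E_G[\|X\|\operatorname{sign}\langle G,X\rangle G]=\sqrt{2/\pi}\,X$. Hence

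$$\mathbb E[Y\mid X_1,\dots,X_n]=\frac1n\sum_sX_s\mathbf 1\{\|X_s\|\le\tau_k\}.$$

The squared bias is therefore at most $\sigma^4/\tau_k^2\le\sigma^4/(m\tau_0^2)=\sigma^2D/(\epsilon n)$.

The variance is a sum of three parts. The conditional mean above contributes at most $\sigma^2/n$.

For the random directions, put $M_j=\frac1n\sum_s\|X_s\|I_j(X_s)$ and $s_j=\mathbb E\|X\|^2I_j(X)$. Then $\sum_js_j\le\sigma^2$ and $\mathbb EM_j^2\le s_j^2/\tau_{j-1}^2+s_j/n$. The directions are independent given the data, and $d/r_j\le\min\{4^j,d\}$. Their contribution is thus at most

$$\frac\pi2\sum_j\frac d{r_j}\mathbb EM_j^2\le\frac\pi2\Big(\frac{4\sigma^4}{\tau_0^2}+\frac{d\sigma^2}{n}\Big).$$

Finally, $r_j\tau_j^2\le(d+4^j)\tau_0^2$, so the Laplace variables contribute

$$\frac8{(\epsilon n)^2}\Big(d^2\tau_0^2+\frac{\pi d}2\sum_jr_j\tau_j^2\Big)\le\frac{C\tau_0^2m^2D^2}{(\epsilon n)^2}.$$

Since $d\le mD$ and $\epsilon\le1$, each part is at most $Cm\sigma^2D/(\epsilon n)$. Averaging over agents divides the variance bound by $m$ and preserves the bias bound. ∎

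**Lemma A.2.** *If $\|w\|\le N^2$ and $z\in\mathcal Z$, centering returns $c_i$ with $\|c_i-V_i(w)\|\le\sigma_0$, except with probability $C\log N/(mN^8)$.*

*Proof.* By (3), $\|c_i-V_i(w)\|\le r$ holds before the first step. Suppose it holds before a given step. The clipping bias is then at most

$$\mathbb E\big(\|V(w;\xi)-V_i(w)\|-r\big)_+\le\frac{\sigma_0^2}{4r}\le\frac r{16}.$$

Put $\delta=1/(mN^8)$. Except with probability $\delta$, McDiarmid's inequality bounds the sampling error by $Cr\sqrt{\log(2/\delta)/n_c}$, and a union bound over coordinates bounds the noise by $4rd\log(2d/\delta)/(\epsilon n_c)$. For large $C_0$ the three errors total at most $r/2$. Induction and a union bound over the steps finish the proof. ∎

## B. Results of Algorithm 2

We first study an *ideal run*. It never stops early, and it replaces any center farther than $\sigma_0$ from $V_i(w_0)$ by $V_i(w_0)$. By (3), Lemma A.1 then applies to every call, conditionally on the past. By induction, all iterates have finite second moments.

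Put $\kappa=\mu/L$, $e_t=v_t-\bar V(w_t)$ and $\Delta w_t=w_{t+1}-w_t$. For a sequence within a block, write $[\![a]\!]^2=\sum_{t=0}^{B-1}\mathbb E\|a_t\|^2$.

### B.1. Estimation Error

**Lemma B.1.** *In an ideal block, $[\![e]\!]\le CC_0^{-1/2}\big(\alpha\sqrt B+[\![\Delta w]\!]\big)$, where $C$ does not depend on $C_0$.*

*Proof.* Lemma A.1 gives $\mathbb E\|e_0\|^2\le C\alpha^2/C_0$. Let $\omega_s$ be the error of the increment formed at step $s$, where $s-s^-=2^j$. Lemma A.1 and Cauchy–Schwarz give

$$\mathbb E\|\omega_s\|^2\le\frac{C}{C_0}\,2^{-j}\sqrt{2^j/B}\sum_{u=s^-}^{s-1}\mathbb E\|\Delta w_u\|^2.$$

Each $e_t$ equals $e_0$ plus at most one $\omega_s$ from each level $j$. An error of level $j$ occurs in $2^j$ of the $e_t$, and the intervals $[s^-,s)$ of one level are disjoint. Level $j$ therefore contributes at most $CC_0^{-1/2}(2^j/B)^{1/4}[\![\Delta w]\!]$ to $[\![e]\!]$. Summing this geometric series proves the claim. ∎

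### B.2. Tracking Error

Let $a_t=\|y_t-y^*(x_t)\|$ and $b_t=\|z_t-z^*(x_t)\|$. We have $\mu I\preceq\nabla^2_{yy}g\preceq LI$, and projection onto $\mathcal Z$ is nonexpansive. Together with (2) and (3), this gives a constant $C_1\ge1$ with

$$\begin{aligned}a_{t+1}&\le(1-\kappa)a_t+C(\|e_t\|+\|\Delta x_t\|),\\ b_{t+1}&\le(1-\kappa)b_t+C_1a_t+C(\|e_t\|+\|\Delta x_t\|).\end{aligned}$$

Set $E_t=b_t+(2C_1/\kappa)a_t$. These recursions give (5), and (2)–(3) give (6):

$$E_{t+1}\le(1-\kappa/2)E_t+C(\|e_t\|+\|\Delta x_t\|),\tag{5}$$

$$\|u_t-\nabla F(x_t)\|+\|\Delta y_t\|+\|\Delta z_t\|\le C(E_t+\|e_t\|).\tag{6}$$

**Lemma B.2.** *For large $C_0$, every ideal block satisfies*

$$[\![u-\nabla F(x)]\!]+[\![\Delta w]\!]\le C\big(\|E_0\|_{L^2}+\alpha\sqrt B+[\![\Delta x]\!]\big),\tag{7}$$

$$\|E_B\|_{L^2}\le\big((1-\kappa/2)^B+\kappa/4\big)\|E_0\|_{L^2}+C\big(\alpha\sqrt B+[\![\Delta x]\!]\big).\tag{8}$$

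*The constants do not depend on $\eta$.*

*Proof.* Unrolling (5) and applying Young's convolution inequality gives

$$[\![E]\!]\le C(\|E_0\|_{L^2}+[\![e]\!]+[\![\Delta x]\!]).$$

By (6), the left side of (7) has a bound of the same form. Insert it in Lemma B.1. For large $C_0$ the term in $[\![e]\!]$ can be absorbed, leaving

$$[\![e]\!]\le CC_0^{-1/2}\big(\|E_0\|_{L^2}+\alpha\sqrt B+[\![\Delta x]\!]\big).$$

This proves (7). By (5) and Cauchy–Schwarz,

$$\|E_B\|_{L^2}\le(1-\kappa/2)^B\|E_0\|_{L^2}+C([\![e]\!]+[\![\Delta x]\!]),$$

which gives (8) once $C_0$ is large enough. ∎

## C. Proof of Theorem 4.1

Each run starts with $E_0\le C$ and $\|\nabla F(0)\|\le C$. Sections C.1–C.3 concern ideal runs.

### C.1. Strongly Convex Objective

Let $X_t=\|x_t-x^*\|_{L^2}$ and $Y_t=\|E_t\|_{L^2}$. Blocks have length one, so $\|e_t\|_{L^2}\le C\alpha_t$. For small $\eta$, an exact gradient step contracts by $1-\eta\mu$. Thus (5) and (6) give

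$$\begin{aligned}X_{t+1}&\le(1-\eta\mu)X_t+C_2\eta(Y_t+\alpha_t),\\ Y_{t+1}&\le(1-\kappa/2)Y_t+C_2\eta(X_t+Y_t)+C_2\alpha_t.\end{aligned}$$

Take $\lambda=\mu/(2C_2)$, and then take $\eta$ small. We obtain

$$X_{t+1}+\lambda Y_{t+1}\le(1-\eta\mu/2)(X_t+\lambda Y_t)+C\alpha_t.$$

Hence $X_t+\lambda Y_t\le C\alpha_t$, and the output has mean squared error at most $C/N^2$.

### C.2. Convex Objective

In the block of length $B$ we have $[\![\Delta x]\!]\le4L/\sqrt B$. The coefficient of $\|E_0\|_{L^2}$ in (8) is at most $1$, and it is at most $1/2$ once $B$ exceeds a constant. By induction, this block starts with $\|E_0\|_{L^2}\le C/\sqrt B$. Then (7) and Cauchy–Schwarz give $\sum_{t<B}\mathbb E\|u_t-\nabla F(x_t)\|\le C$.

Let $\gamma=2/B$ and $\Gamma_t=F(x_t)-F(x^*)$. Smoothness, convexity and $\langle u_t,s_t-x^*\rangle\le0$ yield

$$\Gamma_{t+1}\le(1-\gamma)\Gamma_t+2L\gamma\|u_t-\nabla F(x_t)\|+C\gamma^2.$$

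Over the block, $\mathbb E\Gamma_B\le e^{-2}\mathbb E\Gamma_0+C/B$. Since $e^{-2}<1/2$, the output has expected gap at most $C/N$.

### C.3. Nonconvex Objective

Let $S=\sum_t\mathbb E\|\Delta x_t\|^2$, summed over the run. The coefficient in (8) is at most $1-\kappa/4$, and the quantities $B\alpha^2$ sum to $1$ over the blocks. By Young's inequality, the values $\mathbb EE_0^2$ at the starts of the blocks sum to at most $C(1+S)$. Then (7) gives

$$\sum_t\mathbb E\|u_t-\nabla F(x_t)\|^2\le C(1+S).$$

Smoothness of $F$ gives

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\nabla F(x_t)\|^2-\Big(\frac1{2\eta}-C\Big)\|\Delta x_t\|^2+\frac\eta2\|u_t-\nabla F(x_t)\|^2.$$

Sum over $t$ and take $\eta$ small enough to absorb $S$. This gives $S+\sum_t\mathbb E\|\nabla F(x_t)\|^2\le C$. The output thus has expected squared gradient at most $C/N^2$.

### C.4. From Ideal Runs to Algorithm 2

In each case a run has at most $CN^2$ steps, and (7) with the bounds above gives $\sum_t\mathbb E\|\Delta w_t\|^2\le C$. Hence $\mathbb E\max_t\|w_t\|^2\le CN^2$. The ideal run therefore leaves the ball of radius $N^2$ with probability at most $C/N^2$.

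A run has at most $CN$ blocks. By Lemma A.2, some centering fails inside this ball with probability at most $C/N^6$.

With the same randomness, the real and ideal runs agree until one of these two events occurs. If the exit comes first, the real output is $0$, whose error is at most $C$. In all cases the real output has norm at most $N^2$, and so has error at most $CN^4$. The expected real error thus exceeds the ideal one by at most $C/N^2$.

It remains to count time. In a block, level $j$ is used $B/2^{j+1}$ times. Including centering and averaging, the block lasts at most

$$C\big[D(\alpha^{-2}+B^2)/\epsilon+mB+A\log^2(2N)\big].$$

So a run lasts at most $C(DN^{a+1}/\epsilon+AN^a)$, where $a=2$ in the nonconvex case and $a=1$ otherwise.

Let $N$ be the parameter of the last run completed by time $T$, with $N=1$ if there is none. Run $2N$ is unfinished, so $T\le C(DN^{a+1}/\epsilon+AN^a)$. Therefore

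$$\frac1N\le C\Big[\Big(\frac D{\epsilon T}\Big)^{1/(a+1)}+\Big(\frac AT\Big)^{1/a}\Big].$$

Substituting in the error bounds $C/N^2$, $C/N$ and $C/N^2$ proves the theorem. ∎

## D. Proof of Theorem 4.3

Fix the directions in Algorithm 1. Map a sample $X$ to the vector that lists

$$\frac{X\mathbf 1\{\|X\|\le\tau_0\}}{\sqrt d\,\tau_0}\qquad\text{and}\qquad\frac{\|X\|I_j(X)\operatorname{sign}\langle G_{ja},X\rangle}{r_j\tau_j}\quad\text{for all }j,a.$$

Since $X$ lies in at most one shell, this vector has $\ell_1$-norm at most $1$. Its sample mean has $\ell_1$-sensitivity at most $2/n$. The output $Y$ is a linear function of that mean plus $\mathrm{Lap}(2/(\epsilon n))$ noise, so it is $\epsilon$-differentially private (Dwork & Roth, 2014). Each step (4) is also $\epsilon$-differentially private, because its $\ell_1$-sensitivity is at most $4r\sqrt d/n_c$.

Treat all these releases as published. A given record belongs to at most one batch, whose position is fixed in advance. For two adjacent streams, the executions have the same law before that batch. Given the past, its release is $\epsilon$-differentially private. Everything later is post-processing that uses only unchanged records. ∎

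## E. Proof of Theorem 4.4

Constants in this appendix are absolute, and auxiliary symbols are defined anew. All instances have $l=\|y\|^2/2$ and an upper-level loss that does not depend on $y$.

### E.1. Information in Rare Records

Let $\tau$ be the transcript of all messages up to time $T$. Since the agents have independent coins, its density factorizes as $\prod_iq_i(\tau\mid\mathcal D_i)$. Privacy says that changing one record changes $q_i$ by a factor of at most $e^\epsilon$.

**Lemma E.1.** *Suppose each record equals a fixed blank symbol with probability at least $1-\theta$. Let $\mathbb Q$ be the law of $\tau$, and let $\mathbb Q_0$ be its law when all records are blank. With $\epsilon_0=2\epsilon\theta T$,*

$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb Q_0)\le2m\min\{\epsilon_0,\epsilon_0^2\}.$$

*Proof.* We have $d\mathbb Q/d\mathbb Q_0=\prod_i\Lambda_i$, where $\Lambda_i=\mathbb E_{\mathcal D_i}q_i(\tau\mid\mathcal D_i)/q_i(\tau\mid\text{blank})$. If $n_i$ counts the nonblank records of agent $i$, then $\mathbb Ee^{-\epsilon n_i}\le\Lambda_i\le\mathbb Ee^{\epsilon n_i}$. Hence $|\log\Lambda_i|\le\epsilon_0$.

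Moreover, $\Lambda_i$ is the density of $\mathbb Q$ with respect to the law obtained by blanking agent $i$ alone. Two laws whose log-ratio is bounded by $\epsilon_0$ have divergence at most $\epsilon_0\min\{1,e^{\epsilon_0}-1\}$ (Dwork & Roth, 2014). This bounds $\mathbb E_{\mathbb Q}\log\Lambda_i$, and we sum over $i$. ∎

### E.2. Strongly Convex and Convex Objectives

We use the rare-record packing of Barber & Duchi (2014). Let $v$ be uniform on a set of at least $e^{cp}$ unit vectors at mutual distance at least $1/2$. Let $h(x;\xi)=\frac\lambda2\|x\|^2-\langle\xi,x\rangle$.

The agent that outputs $\hat x$ always receives $\xi=0$. Every other agent receives $v/\sqrt\theta$ with probability $\theta$, and $0$ otherwise. The variance is at most $1$, and

$$F(x)=\tfrac\lambda2\|x\|^2-\beta\langle v,x\rangle,\qquad\beta=(1-1/m)\sqrt\theta.$$

Take $\theta=c'\theta_*$ with $c'$ small. Lemma E.1 gives $I(v;\tau)\le Cc'p$. Given $\tau$, the estimate $\hat x$ is independent of $v$. Fano's inequality then gives $\|\hat x-x^*\|\ge\beta/(4\lambda)$ with probability at least $1/2$. The choice $\lambda=1$ proves (1). The choice $\lambda=\beta$ makes $\|x^*\|=1$ and proves (2).

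### E.3. A Hidden Path with Small Gradients

For part (3) we need a function that falls by about $K$ along a hidden path, while its gradient and its dimension stay much smaller than $K$. The usual chain of $K$ links has gradients of order $\sqrt K$ and dimension $K$. We use a counter whose digits have geometrically growing spatial scales.

Fix integers $J\ge1$ and $b\ge\max\{8,J+1\}$. Put $\ell_j=b^j$ and $K=(b-1)^J$, so that $\ell_J\le eK$. We write $\mathrm{poly}$ for a quantity bounded by an absolute power of $b$. A *key* is a point of $\{0,\dots,b-1\}^J$. Fix a key sequence $v=(v_1,\dots,v_K)$.

**Cycles.** A level-$j$ cycle is an interval $[k\ell_j,(k+1)\ell_j]$ with $k\in\mathbb Z$. Its last fraction $1/b$ is its *tail*, which we divide into ten equal *slots*.

The cycle $[0,\ell_J]$ is *active*. Recursively, the first $b-1$ subcycles of an active cycle of positive level are active. There are $K$ active cycles of level $0$, and tails of distinct active cycles do not overlap.

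**Registers.** We define curves $c_0(s),\dots,c_J(s)\in\mathbb R^J$, equal to zero for $s\le0$. They are constant except for these moves, made in the tail of each active cycle of level $j<J$:

- *Write* (slot 2, only for $j=0$): $c_0$ moves to the next key of $v$.
- *Copy* (slot 4): $c_{j+1}$ moves to the value of $c_j$.
- *Erase* (slot 6): $c_j$ moves to $0$.

Put $\delta=1/(10b^4)$. A move of $c_i$ treats the coordinates in order and gives $b-1$ unit steps to each. A unit step lasts $\delta\ell_i$ and changes its coordinate by $-1$, $0$ or $1$ toward the target, along a fixed smooth profile. Since $J(b-1)\le b^2$, the move fits in its slot.

By induction on the level, every copy transfers the most recent key. For $s\ge s_*:=\ell_J-\ell_{J-1}$, we have $c_J=v_K$ and all other registers are zero.

**Heights.** Let $\omega$ and $\beta$ be smooth $1$-periodic functions, described on the cycle $[0,1]$ as follows. All transitions use a fixed smooth monotone step.

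- The function $\omega$ rises from $0$ to $1$ in slot 2, equals $1$ in slots 3–8, falls in slot 9, and is $0$ elsewhere.
- The function $\beta(t)$ equals $2+4t$ until the end of slot 8, equals $2+4(t-1)$ in slot 10, and interpolates between these formulas in slot 9. Thus $1\le\beta\le6$.

Let $B_j(s)=\ell_j\beta(s/\ell_j)$ for $j<J$. Let $B_J(s)=\ell_J\beta_*(s/\ell_J)$, where $\beta_*:\mathbb R\to[1,7]$ is fixed, smooth, nondecreasing, equal to $2+4t$ on $[0,1]$, and locally constant outside $[-1,2]$. Define

$$P_J=B_J,\qquad P_j=B_j+\omega(s/\ell_j)(B_{j+1}-B_j)\quad(j<J),\qquad H_j=P_j-P_{j-1},$$

with $P_{-1}=0$. These functions have four properties.

- **(P1)** $\ell_j\le P_j\le7b\ell_j$ and $H_j\ge0$. Indeed, $B_j\le P_j\le B_{j+1}$ for $j<J$.
- **(P2)** If $c_j(s)\ne0$ and $s\le\ell_J$, then $P_j'(s)\ge4$. For $j<J$, such an $s$ lies in an active level-$j$ cycle before the end of slot 6, where $B_j'=B_{j+1}'=4$ and $\omega'\ge0$. For $j=J$, it lies in $[0,\ell_J]$.
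- **(P3)** $H_j=0$ on slots 3–5 of each active level-$(j-1)$ cycle, since $P_{j-1}=B_j=P_j$ there.
- **(P4)** For $a\le2$, the $a$-th derivatives of $P_j/\ell_j$, $H_j/\ell_j$ and $c_j$ are bounded by $\mathrm{poly}\cdot\ell_j^{-a}$.

**The path function.** For $r\in\mathbb R^J$, let $t=(4\|r\|-\frac12)_+$, $\psi(r)=(1-t^3)_+^3$ and $\phi=\psi^2$. These bumps are $C^2$, equal $1$ for $\|r\|\le1/8$, and vanish for $\|r\|\ge3/8$. Where $\phi\ge1/2$,

$$1-\phi\le6t^3\le72t^2(1-t^3)^5=\|\nabla\phi\|.\tag{9}$$

For $r_0,\dots,r_J\in\mathbb R^J$, put

$$\phi_j=\phi(r_j/\ell_j-c_j(s)),\qquad\Phi_j=\prod_{i=j}^J\phi_i,\qquad\Phi_{J+1}=1.$$

Let $\Theta$ be smooth, with $\Theta(s)=-s$ for $s\le s_*$, $\Theta'=1$ for $s\ge s_*+1$, $|\Theta'|\le1$ and $|\Theta''|\le C$. For a small $\varrho>0$, define

$$G_0=\Theta(s)+P_J(s)+\varrho\sum_{j=0}^J\sqrt{1+\|r_j\|^2},\qquad U_v=\sum_{j=0}^JH_j\Phi_j,\qquad G_v=G_0-U_v.$$

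**Lemma E.2.** *Let $\varrho=b^{-C}$ with $C$ large. If $\|\nabla G_v(s,r)\|\le\varrho/10$, then $\|r_J/\ell_J-v_K\|<1/2$.*

*Proof.* Put $\pi_j=\Phi_{j+1}(1-\phi_j)\ge0$. Then $\sum_j\pi_j=1-\Phi_0$ and $P_J-U_v=\sum_jP_j\pi_j$. Differentiating gives

$$\partial_sG_v=\Theta'+\sum_jP_j'\pi_j+\sum_j\ell_j\langle\nabla_{r_j}U_v,c_j'\rangle.\tag{10}$$

The hypothesis implies $\|\nabla_{r_j}U_v\|\le2\varrho$. By (P4), the last sum in (10) is at most $1/4$ in absolute value.

If $c_j(s)=0$, then $\nabla_{r_j}G_v$ equals $\varrho r_j/\sqrt{1+\|r_j\|^2}$ plus a nonnegative multiple of $r_j$. This forces $\|r_j\|<1/8$, so $\pi_j=0$.

Suppose $\Phi_0\le1/2$. For $s\le\ell_J$, (P2) gives $\partial_sG_v\ge-1+2-\frac14$. For $s>\ell_J$, we have $\Theta'=1$, $P_J'\ge0$ and $\pi_j=0$ for $j<J$, so again $\partial_sG_v\ge\frac34$. Both contradict the hypothesis.

Thus $\Phi_0>1/2$. By (P1) and (9),

$$2\varrho\ge\|\nabla_{r_j}U_v\|=\Big(\sum_{i\le j}H_i\Phi_i\Big)\frac{\|\nabla\phi(r_j/\ell_j-c_j)\|}{\ell_j\phi_j}\ge\frac{1-\phi_j}2.$$

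So $\pi_j\le4\varrho$, and the first sum in (10) is also at most $1/4$ in absolute value. It follows that $|\Theta'(s)|<1$. Hence $s>s_*$ and $c_J=v_K$. Since $\phi_J>0$, the claim follows. ∎

### E.4. Splitting the Function between Two Parties

Choose a smooth $\chi\ge0$, supported on $[-1,1]$, with $\sum_{k\in\mathbb Z}\chi(t-k)^2=1$. A level-$j$ *window* is an interval $I_{jk}=[(k-1)\delta\ell_j,(k+1)\delta\ell_j]$ on which $H_j$ is not identically zero.

Every move of $c_j,\dots,c_J$ lies between two slots that contain no move and are longer than $2\delta\ell_j$. So a window meets at most one such move, and overlaps at most three of its unit steps.

**Lemma E.3.** *For each level-$j$ window there is an index $u$ such that the restriction of $(c_j,\dots,c_J)$ to the window depends only on $v_1,\dots,v_u$. If $u\ge2$, one of these registers equals $v_{u'}$ throughout the window, for some $u'\in\{u-1,u\}$. The indices and the register do not depend on $v$.*

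*Proof.* Let $u$ be the largest index of a key that these registers hold, move from or move to during the window, with $u=0$ if there is none. This gives the first claim. For the second, consider the move that the window meets.

- If there is none, a register holds $v_u$.
- For a copy into $c_i$ with $i>j$, the source $c_{i-1}$ holds $v_u$.
- A copy into $c_j$ is excluded by (P3).
- For an erasure of $c_i$, the register $c_{i+1}$ holds $v_u$.
- For the write of $v_u$, a higher register holds $v_{u-1}$, since that key was copied upward before each erasure. ∎

A *piece* $e=(j,k,\gamma)$ consists of a window and a restriction $\gamma$ of $(c_j,\dots,c_J)$ to it, arising from some key sequence. Define

$$\psi_e(s,r)=\chi\big(s/(\delta\ell_j)-k\big)\prod_{i=j}^J\psi\big(r_i/\ell_i-\gamma_i(s)\big).$$

Let $S(v)$ be the set of pieces arising from $v$. Then $U_v=\sum_{e\in S(v)}H_{j(e)}\psi_e^2$.

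Color a piece by its level, the parity of $k$, and the increments of its at most three unit steps, padded with zeros. There are $54(J+1)$ colors. Two distinct pieces of one color have either nonoverlapping windows or curves that differ by a constant nonzero integer vector. In both cases their supports have disjoint interiors.

A *labeling* assigns a letter in $\{1,2,3\}$ to every piece. Let $\lambda,\lambda'$ be two labelings. For each pair $\iota$ of a color, of level $j$, and a letter $o$, define

$$X_\iota=\frac{H_j}{7b\ell_j}\sum_{e:\,\lambda(e)=o}\psi_e,\qquad Y_\iota=\sum_{e:\,\lambda'(e)=o}\psi_e,$$

where the sums run over the pieces of that color. Both functions take values in $[0,1]$. By (P4), their derivatives of order $a\le2$ are at most $\mathrm{poly}\cdot\ell_j^{-a}$. Disjointness of supports gives

$$\sum_\iota7b\ell_jX_\iota Y_\iota=\sum_{e:\,\lambda(e)=\lambda'(e)}H_{j(e)}\psi_e^2.\tag{11}$$

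To turn these products into sums, add a scalar variable $\zeta_\iota$ for each $\iota$, and write $t_\iota=\zeta_\iota/\ell_j$. Fix a smooth even function $\Gamma$ with $\Gamma(t)=t^2/2$ on $[-3,3]$, $0\le\Gamma''\le1$, $|\Gamma'|\le4$ and bounded $\Gamma'''$. Define

$$\begin{gathered}\Psi_0=G_0+\sum_\iota7b\ell_j\,\Gamma(t_\iota),\\ \Psi_1=\sum_\iota7b\ell_j\big(\tfrac12X_\iota^2-X_\iota\Gamma'(t_\iota)\big),\qquad\Psi_2=\sum_\iota7b\ell_j\big(\tfrac12Y_\iota^2-Y_\iota\Gamma'(t_\iota)\big).\end{gathered}$$

The function $\Psi_0$ is public, $\Psi_1$ depends only on $\lambda$, and $\Psi_2$ depends only on $\lambda'$. Their sum $\Psi$ has $p_0=1+(J+1)(J+162)$ variables.

**Lemma E.4.** *There is $Q=b^C$ such that the following hold.*

*(i) For all labelings, the gradients and Hessians of $\Psi_0,\Psi_1,\Psi_2$ have norm at most $Q$ everywhere, and $\Psi(0)-\inf\Psi\le QK$.*

*(ii) If $\lambda$ and $\lambda'$ agree exactly on $S(v)$ and $\|\nabla\Psi\|\le1/Q$, then $\|r_J/\ell_J-v_K\|<1/2$.*

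*Proof.* (i) For $a=1,2$, a term of level $j$ has $a$-th derivatives at most $\mathrm{poly}\cdot\ell_j^{1-a}\le\mathrm{poly}$. There are $\mathrm{poly}$ such terms, and $G_0$ has $\mathrm{poly}$-bounded derivatives. Every term is at most $\mathrm{poly}\cdot\ell_J$ at the origin and at least $-\mathrm{poly}\cdot\ell_J$ everywhere.

(ii) We have $\partial_{\zeta_\iota}\Psi=7b[\Gamma'(t_\iota)-(X_\iota+Y_\iota)\Gamma''(t_\iota)]$. Its absolute value exceeds $1$ when $|t_\iota|\ge3$. So all $|t_\iota|<3$, and by (11) we have, near this point,

$$\Psi=G_v+\sum_\iota\frac{7b\ell_j}2(t_\iota-X_\iota-Y_\iota)^2.$$

Consequently,

$$\nabla G_v=\nabla_{s,r}\Psi+\sum_\iota(\partial_{\zeta_\iota}\Psi)\,\ell_j\nabla(X_\iota+Y_\iota).$$

This has norm at most $\mathrm{poly}\cdot\|\nabla\Psi\|$. For $Q$ large enough, Lemma E.2 applies. ∎

### E.5. Nonconvex Objective

**Parameters.** Take $b=1+\lceil M^{1/\sqrt p}\log M\rceil$. Let $J$ be the least integer with $K=(b-1)^J\ge M^{1/3}(b-1)^2$. Then

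$$K\le M^{1/3}b^3,\qquad J\le3+\tfrac13\min\{\sqrt p,\log M\}.$$

For $p$ and $M$ larger than an absolute constant, it follows that $b\ge\max\{8,J+1\}$, $p_0\le p$ and $K\ge256$. Since $p_0\le Cb^2$, we also have

$$K^3>3072\,p_0M.\tag{12}$$

**Instances.** Take $R=\lfloor p/p_0\rfloor$ copies of the construction on disjoint blocks $x^\rho$ of coordinates, each with its own pair of labelings. Set

$$F_a(x)=\frac1{QKR}\sum_{\rho=1}^R\Psi_a^\rho(\sqrt R\,x^\rho),\qquad a=0,1,2.$$

By Lemma E.4, each $F_a$ has gradient and Hessian of norm at most $1/K$. Their sum $F$ satisfies $F(0)-\inf F\le1$.

Divide the agents into two groups of sizes $m_1,m_2\ge m/3$, with the agent that outputs $\hat x$ in the first. A record in group $a$ is blank with probability $1-K^{-2}$, and then $h=F_0$. Otherwise it contains the labelings of that group, and $h=F_0+(m/m_a)K^2F_a$.

The average objective is $F$, and each $f_i$ is Lipschitz. The variances of $\nabla h$ and $\nabla^2h$ are at most $9$. Thus Assumptions 2.2–2.3 hold with $L=4$ and $\mu=1$.

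Suppose, for a contradiction, that on all these instances

$$\mathbb E\|\nabla F(\hat x)\|^2\le\frac1{4Q^4K^2}.\tag{13}$$

We have $\|\nabla F\|^2=(QK)^{-2}R^{-1}\sum_\rho\|\nabla\Psi^\rho\|^2$. By Markov's inequality, the expected fraction of copies with $\|\nabla\Psi^\rho\|\le1/Q$ at the output is at least $3/4$.

**Branches.** Independently for each copy and each $u\in[K]$, draw $K+1$ distinct keys $v_u^{(0)},\dots,v_u^{(K)}$ uniformly. This is possible because $b^J\ge K+1$. Define the main sequence and its branches by

$$v=(v_1^{(0)},\dots,v_K^{(0)}),\qquad v^t=(v_1^{(0)},\dots,v_{t-1}^{(0)},v_t^{(t)},\dots,v_K^{(t)}),\quad t\in[K].$$

The sets $S_t=S(v^t)\setminus S(v)$ are pairwise disjoint. To see this, suppose $e\in S_t\cap S_{t'}$ with $t<t'$, and take $u,u'$ from Lemma E.3 for its window. Since $e\in S(v^{t'})\setminus S(v)$, we have $u\ge t'\ge2$, and so $u'\ge t$. Since $e\in S(v^t)\cap S(v^{t'})$, the two branches share their $u'$-th key. This contradicts the choice of distinct keys.

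**Embedding disjointness.** Give the two groups bit arrays $a,a'\in\{0,1\}^{R\times K}$. In copy $\rho$, assign the pairs $(\lambda(e),\lambda'(e))$ as follows.

- Pieces in $S(v)$ receive $(1,1)$.
- For a piece in $S_t$, the first letter is $1$ if $a_{\rho t}=1$ and $2$ otherwise. The second is $1$ if $a'_{\rho t}=1$ and $3$ otherwise.
- All other pieces receive $(2,3)$.

For each piece, apply an independent uniform permutation of $\{1,2,3\}$ to both of its letters. Let $\Omega$ denote all keys and permutations. For fixed $\Omega$, each group's labelings depend only on its own bits.

Given the keys and bits, the letter pairs are independent, and each is uniform on the equal pairs or on the unequal pairs. Their law thus depends only on the agreement set, which is

$$S(v)\cup\bigcup_{t:\,a_{\rho t}=a'_{\rho t}=1}S_t.$$

The groups sample their records and run the protocol. The first group, using $\Omega$, then appends the bits

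$$W_\rho=\mathbf 1\{\|r_J/\ell_J-v_K\|<1/2\},\qquad\rho\in[R].$$

Here $r_J$ is read from $\sqrt R\,\hat x^\rho$, and $v_K$ is the last main key of copy $\rho$. Write $\Pi=(\tau,W)$. For fixed $\Omega$, this is the transcript of a two-party protocol with private coins. Averaging over $\Omega$, we have two facts.

- If $a,a'$ have no common $1$, then $s_\rho:=\mathbb P[W_\rho=1]$ does not depend on $a,a'$. By (13) and Lemma E.4(ii), $\frac1R\sum_\rho s_\rho\ge3/4$.
- If their only common $1$ is at $(\rho,t)$, then $\mathbb P[W_\rho=1]\le1/2$. Indeed, the pair $(v,v^t)$ is exchangeable, and the agreement set $S(v)\cup S(v^t)$ is symmetric in it. The output is therefore equally likely to be within $1/2$ of either last key. It cannot be within $1/2$ of both.

**Information.** We use three facts from Bar-Yossef et al. (2004) about the Hellinger distance, $\mathrm{Hel}^2(P,P')=1-\int\sqrt{dP\,dP'}$. Information is measured in bits.

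1. A uniform bit that selects between two laws has mutual information at least $\mathrm{Hel}^2$ with the resulting sample.
2. The transcript laws of a private-coin protocol on one-bit inputs satisfy $\mathrm{Hel}(\Pi_{01},\Pi_{10})=\mathrm{Hel}(\Pi_{00},\Pi_{11})$.
3. Total variation satisfies $\mathrm{TV}\le\sqrt2\,\mathrm{Hel}$.

For each coordinate $n=(\rho,t)$, let an independent fair coin $\Xi_n$ select one of $a_n,a'_n$ to be zero, and let the other be uniform. Put $Z_n=(a_n,a'_n)$. The $Z_n$ are independent given $(\Xi,\Omega)$, so

$$I(Z;\Pi\mid\Xi,\Omega)\ge\sum_nI(Z_n;\Pi\mid\Xi,\Omega).$$

Fix $\Omega$ and all coins except $\Xi_n$. The parties can then sample the other coordinates privately. Let $\Pi_{00},\dots,\Pi_{11}$ be the laws of $\Pi$ for the four values of $Z_n$. By the three facts and the triangle inequality, the conditional information about $Z_n$ is at least

$$\tfrac12\big[\mathrm{Hel}^2(\Pi_{00},\Pi_{01})+\mathrm{Hel}^2(\Pi_{00},\Pi_{10})\big]\ge\tfrac14\mathrm{Hel}^2(\Pi_{00},\Pi_{11})\ge\tfrac18\mathrm{TV}^2(\Pi_{00},\Pi_{11}).$$

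The event $W_\rho=1$ shows that this total variation has mean at least $s_\rho-1/2$. Jensen's inequality now gives

$$I(Z;\Pi\mid\Xi,\Omega)\ge\frac K8\sum_\rho(s_\rho-\tfrac12)_+^2\ge\frac{KR}{128}.$$

On the other hand, the all-blank transcript law does not depend on $(Z,\Omega)$, and $W$ has $R$ bits. Lemma E.1 with $\theta=K^{-2}$ therefore gives

$$I(Z;\Pi\mid\Xi,\Omega)\le\frac{6m\epsilon T}{K^2}+R.$$

Since $K\ge256$ and $R\ge p/(2p_0)$, these two bounds imply $K^3\le3072\,p_0M$. This contradicts (12).

Hence (13) fails on some instance, where

$$\mathbb E\|\nabla F(\hat x)\|^2>\frac1{4Q^4K^2}\ge M^{-2/3}b^{-C}.$$

The choice of $b$ gives part (3). ∎
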